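# On the Oracles for Semantic Generalization of Examples

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A system for programming by examples receives finitely many input-output pairs of a function and returns a program. Haraguchi [1] distinguished two kinds of success for such a system. The generalization is *syntactic* if all sufficiently rich sets of examples yield the same correct program. It is *semantic* if they all yield correct programs, which may differ. For total functions these notions amount to identification in the limit [2] and behaviorally correct identification [3,4]. Haraguchi's definitions also cover partial functions, and this will be important here.

The last theorem of [1] says that the class RP of all recursive predicates cannot be generalized even semantically. One would like to know what information is missing. To measure it, we let the generalizing machine consult an oracle, while the programs it produces remain ordinary programs.

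For the syntactic generalization of RP, Adleman and Blum [5] proved that exactly the high oracles suffice. For the semantic one, Fortnow et al. [6] showed that some low oracle suffices, although a recursively enumerable oracle has to be high. They left open the problem of characterizing the sufficient oracles (see also [7]), and as far as we know it has remained open.

The neighboring problems have answers of a common form. An oracle lists a family of predicates containing RP if and only if it is high or of PA degree [8]. It computes a function eventually different from each recursive function if and only if it is high or computes a diagonally nonrecursive function [9]. In both cases the answer is "high or $\mathcal X$", where $\mathcal X$ is a $G_{\delta\sigma}$ set of oracles, that is, a countable union of countable intersections of open sets. Every property of the form "computes a member of a given $G_\delta$ set of functions" is of this kind.

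Our main result is that **the oracles for the semantic generalization of RP have no characterization of this form**, whatever the $G_{\delta\sigma}$ set $\mathcal X$ may be. In contrast, we give exact characterizations, which are of this form, for two classes of partial functions.

Section 2 contains the definitions. In Section 3 we characterize the oracles for the partial recursive functions with recursive domains, by a semantic version of domination. In Section 4 we characterize the oracles for all partial recursive functions. They include every PA degree, and also a low degree that is not PA. In Section 5 we prove the main result.

## 2. Generalizations with oracles

**Notation.** We write $\phi_p$ for the $p$-th partial recursive function, $W_p$ for its domain, and $\phi_{p,s}$ for the finite part of it computed in $s$ steps. We put $J(e)=\phi_e(e)$ and $K=\mathrm{domain}(J)$. The $e$-th oracle machine is $\Phi_e$. The pairing function satisfies $\langle n,y\rangle\ge\max(n,y)$.

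Functions are identified with their graphs, sets and predicates with infinite binary sequences, and binary strings with finite functions. Two partial functions *conflict* if they have different values at an argument where both are defined. $D$ is the set of all finite functions.

We study three classes $\mathrm{RP}\subset\mathrm{RD}\subset\mathrm{PR}$. Here PR consists of all partial recursive functions, and RD of those with recursive domains.

**Definition 1.** (Generalizations with an oracle)

An *$A$-machine* is a total $A$-recursive function $M:D\to N$. It *semantically generalizes* $f$ if there is a finite $c\subseteq f$ such that $\phi_{M(d)}\supseteq f$ for all finite $d$ with $c\subseteq d\subseteq f$. It *syntactically generalizes* $f$ if, in addition, $M(d)=M(c)$ for these $d$.

$\mathrm{Sem}(C)$ is the set of oracles $A$ such that one $A$-machine semantically generalizes every member of $C$.

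For a total function, a machine may ignore everything except the longest initial segment contained in $d$. Moreover, a total function $f$ can be coded by the predicate $0^{f(0)}10^{f(1)}1\cdots$. Hence $\mathrm{Sem}(\mathrm{RP})$ is the set studied in [6], namely the set of oracles that permit behaviorally correct identification of all recursive functions.

We use the following standard notions and facts (see [10]).

* $A$ is *high* if $A'\ge_T K'$. By Martin's theorem, this holds if and only if $A$ computes a function that dominates every recursive function.
* $A$ is *DNC* if it computes a total function $b$ with $b(e)\ne J(e)$ for all $e\in K$. It is *PA* if $b$ can be taken 0-1 valued. A PA oracle computes a member of every nonempty $\Pi^0_1$ class. We write High, DNC and PA for the three sets of oracles.
* Every nonempty $\Pi^0_1$ class has a member $X$ that is *low*, that is, $X'\le_T K$.
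* (Compactness.) If $Q$ is a $\Pi^0_1$ class and $B$ is a $\Sigma^0_1$ property, then "every member of $Q$ has $B$" is a $\Sigma^0_1$ statement, uniformly in $Q$ and $B$. The image of $Q$ under a total recursive functional is uniformly a $\Pi^0_1$ class.

All our $\Pi^0_1$ classes lie in finite powers of the Cantor space.

Most of our machines are obtained by the usual amalgamation of programs [4], together with the table used in the degeneration union of [1].

**Definition 2.** (Rule)

A *rule* is a triple $(c,p,q)$ with $c\in D$ and $\phi_q\subseteq\phi_p$. It is *right* for $f$ if $c\subseteq f\subseteq\phi_q$. It is *misleading* for $f$ if $c\subseteq f$ and $\phi_q$ conflicts with $f$.

**Lemma 1.** Let $\Gamma$ be an $A$-r.e. set of rules. Suppose that, for each infinite $f\in C$, some rule of $\Gamma$ is right for $f$, and only finitely many $p$ occur in the rules of $\Gamma$ that are misleading for $f$. Then $A\in\mathrm{Sem}(C)$.

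*Proof.* Given $d$ with $s$ elements, enumerate $\Gamma$ for $s$ steps. Retain the rules $(c,p,q)$ such that $c\subseteq d$ and $\phi_{p,s}$ does not conflict with $d$. The program $M(d)$ first looks up its input in $d$. If the input is absent, it runs the retained programs $q$ in parallel and returns the first answer.

A finite $f$ is generalized from the set $f$ itself. For an infinite $f\in C$, choose a finite $c_0\subseteq f$ that contains the first component of a right rule, and an example conflicting with $\phi_p$ for each of the finitely many $p$ in the hypothesis. Make $c_0$ so large that the right rule and these conflicts appear within $|c_0|$ steps. If $c_0\subseteq d\subseteq f$, then the right rule is retained and no misleading rule is. Hence $\phi_{M(d)}\supseteq f$. ∎

## 3. The class of functions with recursive domains

A dominating function $G$ supplies for each $n$ a cofinite set, namely $\{y:y>G(n)\}$, and every recursive function eventually stays outside these sets. We weaken this by supplying programs for many sets, without telling which of the sets is cofinite.

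**Definition 3.** (Tail system)

For $\Lambda\subseteq N\times N$, put $\Lambda_n=\{W_i:(n,i)\in\Lambda\}$. We call $\Lambda$ a *tail system* if every $\Lambda_n$ has a cofinite member. It *avoids* a partial function $h$ at $n$ if $h(n)$ is undefined or belongs to no member of $\Lambda_n$.

We prepare two constructions, which will also be used in Section 4.

*From machines to tail systems.* Let the $A$-machine $M$ semantically generalize RD. Put $z(n,m)=\{(\langle n,y\rangle,0):y<m\}$, and let $D_n$ be the finite set of 0-1 valued functions with domains contained in $[0,n)$. Define

$$T(n,m)=\{y\ge m:\ \phi_{M(c\cup z(n,m))}(\langle n,y\rangle)=0\text{ for all }c\in D_n\}.$$

This is an r.e. set, and $A$ computes an index of it. Each function $c\cup\bigcup_m z(n,m)$ with $c\in D_n$ is in RD, so $T(n,m)=[m,\infty)$ for large $m$. Thus $\Lambda^M_n=\{T(n,m):m\in N\}$ defines an $A$-r.e. tail system $\Lambda^M$.

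*From tail systems to rules.* Enumerate the pairs of each $\phi_p$ uniformly and without repetition, and number them $0,1,2,\dots$. Let $\Lambda$ be an $A$-r.e. tail system and $n(a,p)$ a recursive function.

Given $p$, choose one member of $\Lambda_{n(a,p)}$ for each $a\le p$, and let $W$ be their intersection. Choose $m\in W$ such that $\phi_p$ has a pair numbered $m$. Form the rule $(c,p,q)$ in which $c$ consists of the pairs numbered $0,\dots,m$, and $\phi_q$ consists of $c$ and the pairs with numbers $y>m$ such that $[m,y]\subseteq W$.

Let $\Gamma(\Lambda,n)$ be the set of all rules so obtained. It is $A$-r.e. It contains a right rule for every infinite $\phi_p$, because we may choose cofinite sets and a large $m$.

**Theorem 1.** The following are equivalent.

1. $A\in\mathrm{Sem}(\mathrm{RD})$.
2. Some $A$-r.e. tail system avoids each total recursive function at all but finitely many $n$.
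3. $A$ is high, or some $A$-r.e. tail system avoids $J$ at every $n$.

*Proof.* (1)⇒(2). Let $M$ generalize RD, and let $h$ be recursive. The function

$$f=\bigcup_n\bigl(z(n,h(n))\cup\{(\langle n,h(n)\rangle,1)\}\bigr)$$

is in RD. Take $c\subseteq f$ as in Definition 1. For large $n$ we have $c\in D_n$. If $h(n)\in T(n,m)$ for such an $n$, then $m\le h(n)$, and hence $c\cup z(n,m)\subseteq f$. The program $M(c\cup z(n,m))$ therefore has the value 1 at $\langle n,h(n)\rangle$. This contradicts the definition of $T(n,m)$. So $\Lambda^M$ is as required.

(2)⇒(3). We follow the time-out argument of [9]. Let $\Lambda$ be as in (2), and put $\theta(\langle e,j\rangle)=J(e)$. If $\Lambda$ avoids $\theta$ at all $n\ge n_0$, then $\Lambda'_e=\Lambda_{\langle e,n_0\rangle}$ defines a tail system avoiding $J$ everywhere.

Otherwise $A$ can find, for each $x$, a number $n_x\ge x$ at which $\Lambda$ does not avoid $\theta$. Let $t(x)$ be the running time of $\theta(n_x)$. If $A$ is not high, there is an increasing recursive $g$ with $g(x)\ge t(x)$ for infinitely many $x$. Let $h(n)=\theta(n)$ if this converges within $g(n)$ steps, and $h(n)=0$ otherwise. Then $h$ is recursive and $h(n_x)=\theta(n_x)$ for infinitely many $x$. This contradicts (2).

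(3)⇒(1). First let $A$ compute a dominating function $G$. Given $d$ with largest argument $n$, output the least $p\le n$ with $\phi_{p,G(n)}\supseteq d$. If there is none, or if $d$ is empty, output a table of $d$. This succeeds on finite functions.

For an infinite $f\in\mathrm{RD}$, let $p$ be least with $\phi_p\supseteq f$. The number of steps that $\phi_p$ needs on $\mathrm{domain}(f)\cap[0,n]$ is a recursive function of $n$, and so it is eventually at most $G(n)$. Finitely many examples exclude the smaller indices. Thus $f$ is generalized, even syntactically.

Next let $\Lambda$ avoid $J$. Say that $a$ *describes* $f$ if $\phi_a(x)=f(x)+1$ on the domain of $f$ and $\phi_a(x)=0$ elsewhere. Every $f\in\mathrm{RD}$ has a description. Choose a recursive $n(a,p)$ such that, when $a$ describes $f$, the value $J(n(a,p))$ is the least number of a pair of $\phi_p$ that conflicts with $f$, if there is one.

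Suppose that $a$ describes $f$ and that a rule $(c,p,q)$ of $\Gamma(\Lambda,n)$ with $p\ge a$ is misleading for $f$. Let $W$ and $m$ be as in its construction. Since $c\subseteq f$, the number $y_0=J(n(a,p))$ exceeds $m$. Since $\phi_q$ conflicts with $f$, we have $y_0\le y$ for some $y$ with $[m,y]\subseteq W$. Hence $y_0$ lies in a member of $\Lambda_{n(a,p)}$, which is impossible. Lemma 1 now gives (1). ∎

## 4. The class of all partial recursive functions

If the domain of $f$ is not recursive, the first conflict of a program with $f$ can in general only be approached from both sides. This leads to the next definition.

**Definition 4.** (Cut)

A *cut* is a pair $(L,R)$ of r.e. sets, possibly empty, such that every member of $L$ is less than every member of $R$. We list all cuts as $(L_n,R_n)$ by enumerating the $n$-th pair of r.e. sets for as long as this requirement is not violated.

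A tail system *respects cuts* if, for every $n$, no member of $\Lambda_n$ meets both $L_n$ and $R_n$.

**Theorem 2.** $A\in\mathrm{Sem}(\mathrm{PR})$ if and only if some $A$-r.e. tail system respects cuts.

*Proof.* Let $M$ generalize PR. Define a partial recursive $f$ by $f(\langle n,y\rangle)=0$ if $y$ is at most some member of $L_n$, and $f(\langle n,y\rangle)=1$ if $y\in R_n$. Take $c\subseteq f$ as in Definition 1, and let $n$ be so large that $c\in D_n$.

If $T(n,m)$ meets $L_n$, then $z(n,m)\subseteq f$. So $M(c\cup z(n,m))$ computes an extension of $f$, and $T(n,m)$ misses $R_n$. For each of the finitely many remaining $n$, replace $\Lambda^M_n$ by a single set: $N$ if $R_n$ is empty, and $[\min R_n,\infty)$ otherwise. The resulting system respects cuts.

Conversely, let $\Lambda$ respect cuts. Given $a$ and $p$, let $L$ be the set of $y$ such that the pairs of $\phi_p$ numbered $0,\dots,y$ exist and belong to $\phi_a$. Let $R$ be the set of numbers of the pairs of $\phi_p$ that conflict with $\phi_a$. This is a cut, and we can compute its index $n(a,p)$.

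Consider a rule $(c,p,q)$ of $\Gamma(\Lambda,n)$ with $p\ge a$ and $c\subseteq\phi_a$. The number $m$ used in its construction lies in $W\cap L$. Hence $W$ misses $R$, and the rule is not misleading for $\phi_a$. Lemma 1 completes the proof. ∎

We now look for oracles with this property. Put

$$I(m,u)=\{y\ge m: J(u)\text{ does not converge within }y\text{ steps}\}.$$

This set is $[m,\infty)$ if $u\notin K$. If $u\in K$, it is finite and can be computed from the halting time. A triple $(n,m,u)$ is *sound* if $I(m,u)$ does not meet both $L_n$ and $R_n$.

Call a set of sound triples *sufficient* if it contains, for each $n$, a triple $(n,m,u)$ with $u\notin K$. By Theorem 2, an oracle that computes a sufficient set is in $\mathrm{Sem}(\mathrm{PR})$. For example, the set of all sound triples is sufficient and $K$-recursive.

A *separator* is a set $Z\subseteq N\times N$ such that each section $Z_n$ is downward closed, contains $L_n$ and misses $R_n$. For $k\ge1$, a *$k$-reservoir* is a tuple $(X,Z^1,\dots,Z^k)$ with these properties:

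* each $Z^j$ is a separator, and $X$ is a set of sound triples;
* $(n,m,u)\in X$ whenever $u\in K$ and, for each $j$, the set $I(m,u)$ is contained in $Z^j_n$ or disjoint from it.

The $k$-reservoirs form a $\Pi^0_1$ class. It is nonempty, since $X$ may be the set of all sound triples. The *meet* of two $k$-reservoirs is the $2k$-reservoir obtained by intersecting their first components and keeping all their separators. We usually denote a reservoir by its first component.

**Lemma 2.** Let $X$ be a reservoir that does not compute $K$. For each $n$ and all large $m$, there is $u\notin K$ with $(n,m,u)\in X$.

*Proof.* Each $Z^j_n$ is finite or equal to $N$. Let $m$ exceed all members of the finite ones. Then $\{u:(n,m,u)\in X\}$ contains $K$. It is $X$-recursive, so it differs from $K$. ∎

**Theorem 3.** Every PA oracle is in $\mathrm{Sem}(\mathrm{PR})$. There is also a low oracle in $\mathrm{Sem}(\mathrm{PR})$ that is not PA.

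*Proof.* A PA oracle computes a 1-reservoir $X$. If $X$ does not compute $K$, it is sufficient by Lemma 2. Otherwise the oracle computes the set of all sound triples.

For the second assertion, code triples by numbers. Write $\tau\sqsupseteq_X\rho$ if the string $\tau$ extends $\rho$ and all its new 1's are at members of $X$. Recursively in $K$, we construct strings $\rho_s$ and indices of nonempty $\Pi^0_1$ classes $P_s$ of $k_s$-reservoirs. We start with the empty string and the class of all 1-reservoirs.

Each step will have the following property: for every $X'\in P_{s+1}$ there is $X\in P_s$ with $X'\subseteq X$ and $\rho_{s+1}\sqsupseteq_X\rho_s$. It follows by induction that

$$\text{for all } t>s \text{ there is } X\in P_s \text{ with } \rho_t\sqsupseteq_X\rho_s. \tag{1}$$

Let $(\rho,P)$ be the current pair. To *move to* an extension $\tau$ of $\rho$ is to replace this pair by $(\tau,\{X\in P:\tau\sqsupseteq_X\rho\})$. The move is possible if the new class is nonempty, and $K$ decides this. For each $e$ we perform three steps.

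*Step 1.* Find a triple $(e,m,u)$ beyond $\rho$ with $u\notin K$ that belongs to some $X\in P$. It exists by Lemma 2, applied to a low member of $P$. Move to the shortest extension of $\rho$ that adds just this triple.

*Step 2.* Consider the class of $X\in P$ such that $\Phi_e^\tau(e)$ diverges for all $\tau\sqsupseteq_X\rho$. If it is nonempty, replace $P$ by it. Otherwise move to some $\tau$ for which $\Phi_e^\tau(e)$ converges.

*Step 3.* For $b=0,1$, let $P(x,b)$ be the class of $X\in P$ such that no $\tau\sqsupseteq_X\rho$ has $\Phi_e^\tau(x)=b$. By the recursion theorem, choose $x$ such that the computation $J(x)$ waits until one of $P(x,0)$, $P(x,1)$ is found empty, and then outputs the corresponding $b$. If $J(x)=b$, move to some $\tau$ with $\Phi_e^\tau(x)=b$. If $J(x)$ diverges, both classes are nonempty. In that case replace $P$ by the class of meets of a member of $P(x,0)$ and a member of $P(x,1)$.

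Let $A=\bigcup_s\rho_s$. It is sufficient by Step 1. By (1), Step 2 decides whether $\Phi_e^A(e)$ converges, so $A$ is low. By (1) again, Step 3 ensures that $\Phi_e^A(x)$ either equals $J(x)$ or has no value in $\{0,1\}$. So $A$ is not PA. ∎

The use of meets in Step 3 is modeled on the arguments for avoiding PA degrees in [11,12]. By Jockusch's theorem [8], the low oracle just constructed cannot list any family of predicates containing RP. Nevertheless it generalizes every partial recursive function.

## 5. The class of all recursive predicates

The sets $T(n,m)$ were obtained by showing a machine the examples of one column and withholding those of the other columns. A machine for total functions need not make a useful conjecture from such data. The following theorem shows that this difference is essential.

**Theorem 4.** Let $\mathcal X$ be any $G_{\delta\sigma}$ subset of $\mathrm{Sem}(\mathrm{RP})$. Then some oracle in $\mathrm{Sem}(\mathrm{RP})$ is neither high nor in $\mathcal X$. Consequently, there is no $G_{\delta\sigma}$ set $\mathcal X$ with $\mathrm{Sem}(\mathrm{RP})=\mathrm{High}\cup\mathcal X$.

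We build the oracle as a set of rules, by finite extensions with side conditions in the manner of almost disjoint forcing. At each stage we promise not to be misleading for finitely many sequences. If every recursive predicate is eventually protected, the oracle generalizes RP. We shall see that any $G_\delta$ property forced at some stage can also be obtained without protecting further recursive predicates, and that the oracle can then be made to fail.

An *item* is a triple $(\sigma,p,u)$, where $\sigma$ is a binary string and $p,u\in N$. Put $\psi_{p,u}=\phi_{p,t}$ if $J(u)$ converges in exactly $t$ steps, and $\psi_{p,u}=\phi_p$ if $u\notin K$. An index $q$ of $\psi_{p,u}$ can be computed from $p$ and $u$, and the item stands for the rule $(\sigma,p,q)$. We code items bijectively by numbers, so that every oracle is a set of items.

A tuple of sequences will be identified, when convenient, with the set of its components.

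**Definition 5.** (Safe and allowed items)

An item $(\sigma,p,u)$ is *safe* for a finite set of binary sequences if $u\in K$ and $\psi_{p,u}$ conflicts with no member of the set that extends $\sigma$.

Let $F$ be a finite subset of RP, $H$ a finite set of binary sequences, and $U$ an r.e. set. The item is *allowed* by $(F,H,U)$ if one of the following holds:

(a) it is safe for $F\cup H$;

(b) $u\in U$, no member of $H$ extends $\sigma$, and $p$ is the least index of each member of $F$ that extends $\sigma$.

An extension $\tau$ of a string $\rho$ is called safe, or allowed, if all the items that it adds to $\rho$ are so.

Four properties follow directly from the definition.

* (P1) An allowed item is not misleading for any member of $F$.
* (P2) Enlarging $F$ or $H$, or shrinking $U$, allows no new items.
* (P3) If $U\subseteq K$, every allowed item is safe for $F\cup H$.
* (P4) Being safe for a tuple $\bar h$ is a $\Sigma^0_1$ property of $\bar h$. For fixed $F$, so is being allowed by $(F,\bar h,U)$. This holds uniformly in the item, the length of $\bar h$ and an index of $U$.

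Call a $\Pi^0_1$ class *special* if it has no recursive member. Nonempty special classes exist, and finite unions of special classes are special. A *clock set* is the range of a recursive function $v$ such that $v(x)\in K\iff x\in K$ for all $x$. For example, $N$ is a clock set.

**Definition 6.** (Condition)

A *condition* is a quadruple $(\rho,F,H,U)$, where $\rho$ is a string, $F$ is a finite subset of RP, $H$ is a finite subset of some special class, and $U$ is a clock set.

A condition $(\rho',F',H',U')$ *extends* it if $F'\supseteq F$, $H'\supseteq H$, $U'\subseteq U$, and $\rho'$ is an extension of $\rho$ allowed by $(F,H,U)$. An oracle *obeys* $(\rho,F,H,U)$ if it extends $\rho$ and all its further items are allowed by $(F,H,U)$.

Extension is transitive by (P2), and a string may always be lengthened by zeros. A sequence of successive extensions with unbounded string lengths determines an oracle that obeys all its terms.

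**Lemma 3.** Let $f\in\mathrm{RP}$. Every condition has an extension such that each oracle obeying it contains a right item for $f$ and only finitely many misleading items for $f$.

*Proof.* The members of $H$ are not recursive, so they differ from $f$. Let $p$ be the least index of $f$, and take $u\in U\setminus K$. If $\sigma$ is a sufficiently long initial segment of $f$, the item $(\sigma,p,u)$ lies beyond $\rho$ and is allowed by (b). It is right for $f$. Add it to $\rho$, add $f$ to $F$, and apply (P1). ∎

Safe items describe only finite functions, and so they can be handled by compactness. The next lemma shows that an r.e. event which can be prevented for safe items can be prevented altogether. This is the purpose of the clock sets.

Say that a tuple of arbitrary binary sequences *blocks* a set $O$ of strings at $\rho$ if no extension of $\rho$ that is safe for the tuple belongs to $O$.

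**Lemma 4.** Let $(\rho,F,H,U)$ be a condition and $O$ an r.e. set of strings. If some tuple blocks $O$ at $\rho$, then the condition has an extension $(\rho,F',H',U')$ that allows no extension of $\rho$ belonging to $O$.

*Proof.* Among the blocking tuples of the given length, choose one with as many recursive components as possible. Write it as $(\bar f,\bar h)$, where $\bar f$ lists the recursive components. By (P4),

$$Q=\{\bar h':(\bar f,\bar h')\text{ blocks }O\text{ at }\rho\}$$

is a nonempty $\Pi^0_1$ class. By maximality, no member of $Q$ has a recursive component. Hence the union of the projections of $Q$ is special.

Let $v$ witness that $U$ is a clock set. Choose uniformly recursive functions $w_j$ such that $w_j(x)\in K$ if and only if $x\in K$ or $j\in K$. Let $U_j\subseteq U$ be the range of $v\circ w_j$. If $j\in K$, then $U_j\subseteq K$. If $j\notin K$, then $U_j$ is a clock set.

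Let $\Theta_j$ be the statement:

> For every $\bar h'\in Q$, some extension of $\rho$ allowed by $(\bar f,\bar h',U_j)$ belongs to $O$.

By (P4) and compactness, $\Theta_j$ is $\Sigma^0_1$ uniformly in $j$. The recursion theorem gives $j$ such that $j\in K$ if and only if $\Theta_j$ holds.

If $j\in K$, then by (P3) the extensions mentioned in $\Theta_j$ are safe for $(\bar f,\bar h')$. This contradicts the definition of the nonempty class $Q$. Therefore $j\notin K$, and $\Theta_j$ fails at some $\bar h'\in Q$. Put $F'=F\cup\bar f$, $H'=H\cup\bar h'$ and $U'=U_j$, and apply (P2). ∎

The sequences in $H$ may be very complicated, so we cannot in general enumerate the allowed extensions of $\rho$. We get around this by guessing at $H$ and afterwards protecting a limit of the guesses.

**Lemma 5.** Let $(\rho,F,H,U)$ be a condition, and let $S\supseteq H$ be special. There is a recursive sequence $\mathcal E_0,\mathcal E_1,\dots$ of finite families of finite sets of strings with the following properties.

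1. For each $x$, some $E\in\mathcal E_x$ consists only of extensions of $\rho$ allowed by $(F,H,U)$.
2. For any choice of $E_x\in\mathcal E_x$ $(x\in N)$, there is a finite $H'$ with $H\subseteq H'\subseteq S$ such that every extension of $\rho$ allowed by $(F,H',U)$ belongs to $E_x$ for infinitely many $x$.

*Proof.* Let $l=|H|$, and take a recursive tree whose set of paths is $S$. By (P4), one oracle procedure enumerates, from any $l$-tuple $\bar h$, the extensions of $\rho$ allowed by $(F,\bar h,U)$. We may assume that in $x$ steps it reads only the first $x$ bits of each component.

For an $l$-tuple $\bar\eta$ of nodes of length $x$ on the tree, let $E(x,\bar\eta)$ be the set enumerated from $\bar\eta$ in $x$ steps. Let $\mathcal E_x$ be the family of these sets. The initial segments of the members of $H$ give (1).

For (2), write $E_x=E(x,\bar\eta_x)$. A subsequence of the tuples $\bar\eta_x$ converges to some $\bar h\in S^l$. Put $H'=H\cup\bar h$. An extension allowed by $(F,H',U)$ is enumerated from $\bar h$ by a finite computation. It therefore belongs to $E_x$ for all large $x$ in the subsequence. ∎

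We can now keep the oracle from being high.

**Lemma 6.** For each $e$, every condition has an extension $\gamma$ with one of the following properties.

(i) $\Phi_e^A$ is not total for any $A$ obeying $\gamma$.

(ii) There is a recursive $g$ such that, for every $x_0$, every extension of $\gamma$ has an extension whose string $\tau$ satisfies $\Phi_e^\tau(x)\downarrow<g(x)$ for some $x\ge x_0$.

*Proof.* Let the condition be $(\rho,F,H,U)$, and put $O_x=\{\tau:\Phi_e^\tau(x)\downarrow\}$. Suppose that some tuple blocks some $O_x$ at an allowed extension $\rho'$ of $\rho$. Then Lemma 4, applied to $(\rho',F,H,U)$, gives (i).

Suppose that this does not happen. Let $b(\rho',x)$ be the first number $b$ found to have the following property:

> For every $x$-tuple of binary sequences, some extension $\tau$ of $\rho'$ that is safe for the tuple has $\Phi_e^\tau(x)\downarrow<b$.

By compactness this property is $\Sigma^0_1$, so the function $b$ is partial recursive. If $\rho'$ is an allowed extension of $\rho$, then no tuple blocks $O_x$ at $\rho'$, and compactness shows that $b(\rho',x)$ is defined.

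Take the families of Lemma 5 for some special $S\supseteq H$. For each $x$, wait until some $E\in\mathcal E_x$ is found such that $b(\rho',x)$ converges for all $\rho'\in E$. The wait ends by Lemma 5(1). Call this set $E_x$, and let $g(x)$ be the maximum of these values, or 0 if $E_x$ is empty. Then $g$ is recursive. Take $H'$ from Lemma 5(2), and put $\gamma=(\rho,F,H',U)$.

Let $(\rho',F'',H'',U'')$ extend $\gamma$. There is $x\ge\max(x_0,|F''\cup H''|)$ with $\rho'\in E_x$. Apply the property of $b(\rho',x)$ to an $x$-tuple containing $F''\cup H''$. We obtain an extension $\tau$ of $\rho'$ that is allowed by (a) and has $\Phi_e^\tau(x)\downarrow<g(x)$. This proves (ii). ∎

Next we examine what happens when no further recursive predicates are protected. Fix a finite $F\subseteq\mathrm{RP}$, a clock set $U$ and a nonempty special class $S$. Call the conditions $(\rho,F,H,U)$ with $H\subseteq S$ *frozen*.

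**Lemma 7.** For each $e$ and each frozen condition, there are a frozen extension $\gamma$ and a predicate $f\in\mathrm{RP}$ with one of the following properties.

(i) $\Phi_e^A$ does not semantically generalize $f$ for any $A$ obeying $\gamma$.

(ii) For every $x_0$, every frozen extension of $\gamma$ has a frozen extension whose string $\tau$ makes $\Phi_e^\tau(\pi)$ an index of a function conflicting with $f$, for some initial segment $\pi$ of $f$ with $|\pi|\ge x_0$.

*Proof.* Let the condition be $(\rho,F,H,U)$. Suppose that there are a string $\sigma$ and a frozen extension $\gamma$ such that no extension $\tau$ allowed by $\gamma$ makes any $\Phi_e^\tau(\sigma0^n)$ an index of $\sigma0^\infty$. Then (i) holds with $f=\sigma0^\infty$.

Suppose that this does not happen. Let $\beta(\rho',k,\sigma)$ be the first extension $\sigma'$ of $\sigma$ found to have the following property:

> For every $\bar h\in S^k$, there are an extension $\tau$ of $\rho'$ allowed by $(F,\bar h,U)$ and a string $\pi$ with $\sigma\subseteq\pi\subseteq\sigma'$ such that $\Phi_e^\tau(\pi)$ is an index of a function conflicting with $\sigma'$.

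By compactness this property is $\Sigma^0_1$, so $\beta$ is partial recursive.

We claim that $\beta(\rho',k,\sigma)$ is defined whenever $\rho'$ is an extension of $\rho$ allowed by $(F,H,U)$. For each $\bar h\in S^k$, apply our supposition to the frozen extension $(\rho',F,H\cup\bar h,U)$. It gives a number $n$ and an extension $\tau$ of $\rho'$, allowed by $(F,\bar h,U)$, such that $\Phi_e^\tau(\sigma0^n)$ is an index of $\sigma0^\infty$. By (P4), the same pair $(n,\tau)$ serves a neighborhood of $\bar h$. Hence finitely many pairs serve all of $S^k$. If $m$ is at least each of their numbers $n$, then $\sigma'=\sigma0^m1$ has the required property. This proves the claim.

Take the families of Lemma 5 for $S$. We define strings $\sigma_x$ recursively, starting with the empty string $\sigma_0$. Given $\sigma_x$, run the following computation in parallel for all $E=\{\rho_1,\dots,\rho_r\}\in\mathcal E_x$:

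$$\alpha_0=\sigma_x0,\qquad \alpha_i=\beta(\rho_i,x,\alpha_{i-1})\quad(1\le i\le r).$$

By Lemma 5(1) and the claim, it finishes for some $E$. Let $E_x$ be the first such set, and let $\sigma_{x+1}$ be its result $\alpha_r$. Then $f=\bigcup_x\sigma_x$ is a recursive predicate. Take $H'$ from Lemma 5(2), and put $\gamma=(\rho,F,H',U)$.

Let $(\rho',F,H'',U)$ be a frozen extension of $\gamma$. Choose $x\ge\max(x_0,|H''|)$ with $\rho'\in E_x$, and choose $\bar h\in S^x$ containing $H''$. In the construction of $\sigma_{x+1}$, the function $\beta(\rho',x,\cdot)$ was applied to an initial segment of $f$ of length at least $x$, and it returned an initial segment of $f$. Its defining property, applied to $\bar h$, gives the strings $\tau$ and $\pi$ required in (ii). ∎

*Proof of Theorem 4.* Write $\mathcal X=\bigcup_i\bigcap_j\mathcal O_{i,j}$ with open sets $\mathcal O_{i,j}$. We first prove the following assertion.

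(∗) For each $i$, every condition has an extension that is obeyed by no member of $\bigcap_j\mathcal O_{i,j}$.

Assume that (∗) fails for $i$ and $\gamma_0=(\rho,F,H,U)$. Then each extension of $\gamma_0$ is obeyed by a member of $\bigcap_j\mathcal O_{i,j}$. Hence, for any $j$, it can be extended, by lengthening its string alone, so that every oracle beginning with the new string lies in $\mathcal O_{i,j}$.

Freeze $F$, $U$ and a nonempty special class $S\supseteq H$. Starting from $\gamma_0$, build a sequence of frozen conditions with unbounded string lengths by carrying out these tasks:

* for each $j$, lengthen the string so as to enter $\mathcal O_{i,j}$;
* for each $e$, apply Lemma 7;
* whenever case (ii) of Lemma 7 occurs, use it at a later stage for each $x_0$.

There are countably many tasks, so they can all be scheduled. The resulting oracle $B$ lies in $\bigcap_j\mathcal O_{i,j}\subseteq\mathcal X$. But for each $e$ there is a recursive predicate that $\Phi_e^B$ does not semantically generalize. This contradicts $\mathcal X\subseteq\mathrm{Sem}(\mathrm{RP})$, and (∗) is proved.

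Now build a sequence of unrestricted conditions, again with unbounded string lengths, by carrying out these tasks:

* for each $f\in\mathrm{RP}$, apply Lemma 3;
* for each $e$, apply Lemma 6, and in case (ii) use it at a later stage for each $x_0$;
* for each $i$, apply (∗).

Let $A$ be the resulting oracle. By the first tasks and Lemma 1, $A\in\mathrm{Sem}(\mathrm{RP})$. By the second, no total $\Phi_e^A$ dominates all recursive functions, so $A$ is not high. By the third, $A\notin\mathcal X$. ∎

To place $\mathrm{Sem}(\mathrm{RP})$ among the known classes, we use a result of Rupprecht (see [13]) combined with [9]: if a sequence of nowhere dense classes that is uniformly $\Pi^0_1$ in $A$ covers RP, then $A$ is high or DNC.

**Corollary 1.** We have

$$\mathrm{PA}\subsetneq\mathrm{Sem}(\mathrm{PR})\subsetneq\mathrm{Sem}(\mathrm{RD})\subsetneq\mathrm{Sem}(\mathrm{RP})\subsetneq\mathrm{High}\cup\mathrm{DNC},$$

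and $\mathrm{High}\cup\mathrm{PA}\subsetneq\mathrm{Sem}(\mathrm{RD})$.

*Proof.* The two assertions involving PA follow from Theorems 1 and 3.

Let an $A$-machine $M$ generalize RP. Let $C_m$ be the class of sequences $X$ such that $\phi_{M(\pi)}$ does not conflict with $X$ for any initial segment $\pi$ of $X$ with $|\pi|\ge m$. These classes are uniformly $\Pi^0_1$ in $A$ and cover RP. They are nowhere dense, because for every $\sigma$ and all large $n$, no extension of $\sigma0^n1$ is in $C_m$. Thus $A$ is high or DNC.

The set DNC is $G_{\delta\sigma}$. So is the set of oracles that enumerate a tail system avoiding $J$. Indeed, for a fixed enumeration procedure, listing a cofinite set for every $n$ is a $G_\delta$ property of the oracle, and avoiding $J$ is a closed property. Hence Theorems 1 and 4 show that the last two inclusions of the chain are proper.

Finally, every oracle in $\mathrm{Sem}(\mathrm{PR})$ is DNC. Given $e$, let $n$ be an index of the cut $(\{J(e)\},\{J(e)+1\})$, where both sets are empty if $e\notin K$. In a tail system respecting cuts, search for a member of $\Lambda_n$ that contains two consecutive numbers $y,y+1$. Then $y\ne J(e)$. A high incomplete r.e. set is not DNC, by Arslanov's criterion [10]. It therefore lies in $\mathrm{Sem}(\mathrm{RD})\setminus\mathrm{Sem}(\mathrm{PR})$. ∎

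Replacing highness by another property of the jump does not help.

**Corollary 2.** $\mathrm{Sem}(\mathrm{RP})$ is not of the form $\mathcal J\cup\mathcal X$, where $\mathcal X$ is $G_{\delta\sigma}$ and the membership of $A$ in $\mathcal J$ depends only on the Turing degree of $A'$.

*Proof.* Assume that it is, and let $A\in\mathcal J$. By Friedberg's jump inversion there is a 1-generic $B$ with $B'\equiv_T A'$, and no 1-generic set is DNC [10]. Since $B\in\mathcal J\subseteq\mathrm{Sem}(\mathrm{RP})$, Corollary 1 shows that $B$ is high. Hence $A$ is high. Thus $\mathcal J\subseteq\mathrm{High}$, and the oracle of Theorem 4 lies outside $\mathcal J\cup\mathcal X$. This is a contradiction. ∎

## 6. Conclusion

We have determined the oracles for the semantic generalization of two classes of partial functions. For the functions with recursive domains, they are the oracles that enumerate a tail system eventually avoiding each recursive function. For all partial recursive functions, they are the oracles that enumerate a tail system respecting cuts.

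For the recursive predicates our answer is negative. Their oracles cannot be described by the disjunction of a property of the jump and a $G_{\delta\sigma}$ property. This does not exclude descriptions of higher complexity. In fact, Definition 1 itself exhibits $\mathrm{Sem}(\mathrm{RP})$ as an $F_{\sigma\delta\sigma}$ set, so Theorem 4 does not extend to that Borel class. We have not settled whether a tail system avoiding $J$ always yields one respecting cuts.

The positions of the classes are shown below. Every arrow is a proper inclusion.

```
                  High ∪ DNC
                      ↑
                   Sem(RP)
                      ↑
                   Sem(RD)
                  ↗       ↖
          High ∪ PA       Sem(PR)
                  ↖       ↗
                      PA
```
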